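# A Linear-Width Recurrent Circuit for Path Integration on Every Finite Group

Claude

*Autonomous unpublished manuscript*

## Abstract

Path integration can be modeled as the composition of a stream of elements of a finite group $G$. A recent construction solves this task exactly with a squared-ReLU recurrent network of width $12\sum_\rho n_\rho^3$, where $n_\rho$ are the dimensions of the irreducible representations (irreps) in the neural code. This width can reach order $|G|^{3/2}$, and the fastest known matrix multiplication lowers it to $|G|^{9/8+o(1)}$. We show that $4|G|$ neurons suffice in the same architecture, for every finite group, provided the movement code has nonzero total activity. The circuit also corrects small errors. For generic codes, the minimal width lies between $|G|$ and $\frac83|G|$, and is at most $(2+2/m)|G|$ if $G$ has an element of order $m$. On large symmetric groups this is less than the number of products in any bilinear algorithm. We also determine, up to an absolute constant, the best width bound that depends only on the dimensions and ranks of the code's Fourier coefficients: it is a tensor rank of matrix multiplication. Finally, a linear bound without the condition on total activity would force the matrix multiplication exponent to be $2$.

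## 1 Introduction

An animal moving in the dark can keep track of where it is by accumulating its own movements. This computation, *path integration*, has a simple algebraic form. Positions and movements are elements of a group $G$, and each movement multiplies the current position on the right. How many neurons does a recurrent circuit need to carry it out?

Anonymous (2026, Theorem 3.1), building on Marchetti et al. (2026), gives an exact recurrent neural network (RNN) that multiplies one pair of matrices for each irrep $\rho$ present in the code. Its width is $4\sum_\rho q_\rho n_\rho^3$ with $q_\rho\ge3$. For generic codes, the accompanying lower bound is $\sum_\rho n_\rho^2=|G|$. The two have the same order when the irreps have bounded dimension, but in general they differ by a factor of order up to $\sqrt{|G|}$.

Fast matrix multiplication narrows this gap. Shutman et al. (2025) bound the cost of group composition by tensor ranks of matrix multiplication. Combined with the recent bound $\omega\le9/4$ on the matrix multiplication exponent (OpenAI, 2026), this yields width $|G|^{9/8+o(1)}$. Reaching linear width along that route would require $\omega=2$.

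We close the gap by using the threshold of the activation function to compare states. Our contributions are the following.

1. We give an exact, self-correcting RNN with at most $4|G|$ neurons for every finite group, and determine the minimal width for generic codes within a factor $8/3$ (Section 3).
2. For navigation groups and symmetric groups, that factor tends to $2$. We also obtain nearly optimal width for codes on the symmetric group that use any subset of its irreps (Section 4).
3. We prove lower bounds showing that tensor rank cannot be avoided if width is measured against the Fourier support alone, or if the movement code may sum to zero (Section 5).

Together, these results give the optimal order of the width both as a function of the size of the group and as a function of the code's Fourier dimensions.

## 2 Sequential Group Composition and Its Minimal Width

We use the task and architecture of Anonymous (2026) without change.

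**Population codes.** Fix nonzero vectors $x^{\rm ref}_{\rm allo},x^{\rm ref}_{\rm ego}\in\mathbb R^{|G|}$. A state $g$ and a movement $k$ are encoded by the allocentric and egocentric patterns

$$x_{\rm allo}(g)[r]=x^{\rm ref}_{\rm allo}[gr],\qquad x_{\rm ego}(k)[r]=x^{\rm ref}_{\rm ego}[kr],\qquad r\in G.$$

For a unitary irrep $\rho$ of dimension $n_\rho$, the Fourier coefficient of a vector $x$ is $\widehat x[\rho]=\sum_r\rho(r)^\dagger x[r]$. Write

$$A_\rho=\widehat x^{\rm ref}_{\rm allo}[\rho],\qquad E_\rho=\widehat x^{\rm ref}_{\rm ego}[\rho],\qquad \mathcal S=\{\rho:A_\rho\ne0\}.$$

We consider three conditions.

- The codes are **admissible** if $E_\rho$ is invertible for every $\rho\in\mathcal S$. This is the hypothesis of the earlier theorem.
- They have a **baseline** if $\sum_r x^{\rm ref}_{\rm ego}[r]\ne0$. This is automatic for nonnegative firing rates.
- They are **full** if all $A_\rho$ and $E_\rho$ are invertible. One-hot codes are full, and so are almost all pairs of reference vectors. Full codes are admissible and have a baseline.

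**The network.** With $\sigma(z)=(\max\{0,z\})^2$, an RNN of width $H$ has hidden state $h^{(t)}\in\mathbb R^H$ and dynamics

$$
\begin{aligned}
h^{(1)}&=\sigma\big(\mathbf W_{\rm in}x_{\rm allo}(g_0)+\mathbf W_{\rm drive}x_{\rm ego}(g_1)\big),\\
h^{(t)}&=\sigma\big(\mathbf W_{\rm mix}h^{(t-1)}+\mathbf W_{\rm drive}x_{\rm ego}(g_t)\big),\\
y^{(t)}&=\mathbf W_{\rm out}h^{(t)}.
\end{aligned}\tag{1}
$$

It performs *sequential group composition* (SGC) exactly if $y^{(t)}=x_{\rm allo}(g_0g_1\cdots g_t)$ for every sequence and every $t\ge1$. Let $H^*$ be the least width for which this is possible.

The columns of $\mathbf W_{\rm out}$ must span all allocentric patterns. Hence (Anonymous, 2026, Proposition C.4)

$$H^*\ \ge\ d_{\rm allo}:=\sum_{\rho\in\mathcal S}n_\rho\operatorname{rank}A_\rho. \tag{2}$$

For full codes, $d_{\rm allo}=|G|$.

## 3 A Recurrent Neural Network of Linear Width

The construction rests on two ideas.

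**1. Reversibility.** The movement $k$ takes $g$ to $r$ exactly when $g=rk^{-1}$. For a fixed destination $r$, one side of this equation depends only on the state and the other only on the movement. After giving each state a real label, we can detect arrival at $r$ by checking whether a difference of two labels is zero.

**2. Four neurons test for zero.** Consider the quadratic B-spline

$$B(z)=\tfrac12\sigma(z+2)-\sigma(z+1)+\sigma(z-1)-\tfrac12\sigma(z-2).$$

Expanding the squares gives

$$B(z)=1-\tfrac12z^2\quad(|z|\le1),\qquad B(z)=0\quad(|z|\ge2). \tag{3}$$

We write $\gamma_\delta$ for the coefficient of $\sigma(z+\delta)$ in $B$, where $\delta\in\{\pm1,\pm2\}$.

**Theorem 3.1.** *Let $G$ be any finite group, with admissible codes that have a baseline. Let $\mathcal R\subseteq G$ contain one element for each distinct allocentric pattern. Choose $u\in\mathbb R^{|G|}$ so that the labels $\ell(g)=u^\top x_{\rm allo}(g)$ of distinct patterns differ by at least $3$. For every $r\in\mathcal R$ and $\delta\in\{\pm1,\pm2\}$ there is a vector $v_{r,\delta}$ with*

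$$v_{r,\delta}^\top x_{\rm ego}(k)=\delta-\ell(rk^{-1})\qquad\text{for all }k\in G.$$

*Give neuron $(r,\delta)$ the row $u$ in $\mathbf W_{\rm in}$, the row $v_{r,\delta}$ in $\mathbf W_{\rm drive}$, and the column $\gamma_\delta x_{\rm allo}(r)$ in $\mathbf W_{\rm out}$. Set $\mathbf W_{\rm mix}=\mathbf W_{\rm in}\mathbf W_{\rm out}$. This RNN performs SGC exactly. In particular,*

$$H^*\le4|\mathcal R|\le4|G|.$$

For full codes the labels can be chosen freely. Labeling along the cosets of a cyclic subgroup lets neighboring destinations share neurons.

**Theorem 3.2.** *Let $G$ be any finite group, with full codes. Then*

$$|G|\ \le\ H^*\ \le\ \tfrac83|G|.$$

*If $G$ contains an element of order $m$, then also $H^*\le(2+2/m)|G|$.*

Both theorems are proved in Appendix B.

**Self-correction.** The recurrent matrix in Theorem 3.1 has rank at most one, so only the label passes from one step to the next. Since $B$ is flat at its peak, a small error in the label has only a second-order effect on the next step.

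**Proposition 3.3.** *In the RNN of Theorem 3.1, add an arbitrary perturbation $\nu^{(t)}$ to $h^{(t)}$ at every step. Put $L=\max\{1,\max_g|\ell(g)|\}$, and suppose that $|u^\top\mathbf W_{\rm out}\nu^{(t)}|\le\varepsilon\le1/(2L)$ for all $t$. Then, for all $t$,*

$$\big\|y^{(t)}-x_{\rm allo}(g_0\cdots g_t)\big\|\le2\varepsilon^2\|x^{\rm ref}_{\rm allo}\|+\|\mathbf W_{\rm out}\nu^{(t)}\|.$$

Errors therefore do not accumulate along a trajectory. For full codes one can take $L\le3|G|$.

## 4 Navigation Groups and Permutation Groups

**Planar and volumetric navigation.** The groups $C_n^2\rtimes C_6$, $C_n^3\rtimes A_4$ and $C_n^3\rtimes S_4$ contain translations of order $n$. For full codes, Theorem 3.2 is therefore optimal within a factor $2+2/n$. On $C_{21}^2\rtimes C_6$, the group simulated by Anonymous (2026), there are six irreps of dimension $1$, three of dimension $2$, and 73 of dimension $6$. For full codes the earlier construction uses $189{,}576$ neurons, ours uses $5{,}544$, and the lower bound is $2{,}646$.

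**Below every bilinear algorithm.** On the symmetric group, no future improvement in matrix multiplication can match Theorem 3.2.

**Corollary 4.1.** *For full codes on $S_n$, we have $H^*\le(2+2/n)\,n!$. Every bilinear algorithm for multiplication in $\mathbb C[S_n]$ uses at least $(5/2-o(1))\,n!$ products. The same lower bound holds for the width of (1) if $\sigma$ is replaced by $z^2$.*

**Codes with few irreps.** When $\mathcal S$ is small, $d_{\rm allo}$ can be far below the number of patterns. We can then apply the zero test inside each irrep. Let $o_\rho$ be the least size of an orbit $\{\xi\rho(g):g\in G\}$ of a nonzero row vector $\xi$.

**Theorem 4.2.** *Suppose the codes are admissible, have a baseline, and have $A_\rho$ invertible for every $\rho\in\mathcal S$. Then*

$$H^*\le4\sum_{\rho\in\mathcal S}n_\rho o_\rho.$$

*For $G=S_n$ with $n\ge2$, and for every support $\mathcal S$, this gives*

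$$d_{\rm allo}\ \le\ H^*\ \le\ 32\,d_{\rm allo}^{\,1+C/\ln n},$$

*where $C$ is an absolute constant.*

The proofs are in Appendix C.

## 5 When Matrix Multiplication Is Unavoidable

Two further strengthenings suggest themselves. One could try to replace $|G|$ in Theorem 3.1 by $\sum_{\rho\in\mathcal S}n_\rho^2$, or to remove the baseline. We determine what each would require.

The **profile** of a code is the list of pairs $(d_j,n_j)=(\operatorname{rank}A_\rho,n_\rho)$, with one entry for each conjugate class $\{\rho,\overline\rho\}$ of nontrivial irreps in $\mathcal S$. Let $R$ be the tensor rank over $\mathbb C$ of the bilinear map

$$\big((X_j)_j,(Y_j)_j\big)\longmapsto(X_jY_j)_j,\qquad X_j\in\mathbb C^{d_j\times n_j},\quad Y_j\in\mathbb C^{n_j\times n_j}. \tag{4}$$

That is, $R$ is the least number of terms in an expression $\sum_iw_i\,\alpha_i(X)\beta_i(Y)$ for this map, with $\alpha_i,\beta_i$ linear forms. We write $R_n$ for the rank of a single $n\times n$ matrix product, so that $\omega=\inf\{e:R_n=O(n^e)\}$.

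**Theorem 5.1.** *Fix any profile, with tensor rank $R$.*

*(a) All admissible codes with this profile satisfy $H^*\le12R+1$.*

*(b) There are a finite group and admissible codes with this profile, with strictly positive firing rates, for which $H^*\ge R/4$.*

Part (a) is the tensor-rank bound of Shutman et al. (2025), adapted to (1). The new statement is (b). It holds for arbitrary weights, so it also covers circuits that use thresholds as in Section 3.

**Corollary 5.2.** *The following statements are equivalent, with constants uniform over groups and codes.*

1. *$R_n=O(n^2)$.*
2. *$H^*=O(\sum_{\rho\in\mathcal S}n_\rho^2)$ for all admissible codes with positive firing rates.*
3. *$H^*=O(|G|)$ for all admissible codes, with or without a baseline.*

*Moreover, if the quantity inside $O(\cdot)$ in statement 2 or 3 is raised to a power $e$, the infimum of the valid exponents is exactly $\omega/2$.*

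The proofs are in Appendix D.

## 6 Discussion

**Relationship to existing constructions.** Earlier circuits for group composition fall into three families.

*Fourier circuits* multiply irreps entry by entry (Marchetti et al., 2026; Anonymous, 2026). From them we take the reduction from sequences to a single step, the four-neuron product identity, and the lower bound (2).

*Low-rank circuits* replace these products by fast bilinear algorithms (Shutman et al., 2025). Corollary 4.1 shows that this family can be beaten, and Theorem 5.1 gives codes on which it is optimal up to a constant.

*Coset circuits* were found in trained ReLU networks. Stander et al. (2024) observed neurons whose two inputs cancel when the product lies in a given coset. Wu et al. (2025) described circuits indexed by pairs of points in an orbit of an irrep. These are the closest precedents for our zero test and for the use of orbits in Theorem 4.2. They concern the largest logit of a trained classifier, whereas our bounds concern exact reconstruction of the code on every finite group. Building lookup tables from a few rectified units is also standard; see, for example, Liu et al. (2023).

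**Limitations and extensions.** We have not determined the leading constant for full codes. Theorem 5.1 gives the worst case for each profile, and individual codes may need fewer neurons. Our circuits are designed to be small. We do not claim that training finds them, or that they reproduce the grid-like tuning of the Fourier circuit. For nearly degenerate codes, their weights may be large.

**Conclusion.** With a baseline firing rate, a constant number of neurons per state suffices for exact path integration on any finite group, however large its irreps are.

## References

Anonymous. A group-theoretic perspective on path integration and the origin of grid cells. Submitted to ICLR 2027, 2026. See also *A group-theoretic perspective on neural path integration*, arXiv:2612.09372.

M. Bläser. Lower bounds for the bilinear complexity of associative algebras. *Computational Complexity*, 9, 2000.

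M. Larsen and A. Shalev. Characters of symmetric groups: sharp bounds and applications. *Inventiones Mathematicae*, 174, 2008.

B. Liu, J. T. Ash, S. Goel, A. Krishnamurthy, and C. Zhang. Transformers learn shortcuts to automata. *ICLR*, 2023.

G. L. Marchetti, D. Kunin, A. Myers, F. Acosta, and N. Miolane. Sequential group composition: a window into the mechanics of deep learning. arXiv:2602.03655, 2026.

OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

M. Shutman, O. Louidor, and R. Tessler. Learning words in groups: fusion algebras, tensor ranks and grokking. arXiv:2509.06931, 2025.

D. Stander, Q. Yu, H. Fan, and S. Biderman. Grokking group multiplication with cosets. *ICML*, 2024.

L. Teyssier and P. Thévenin. Characters of symmetric groups: sharp bounds on virtual degrees and the Witten zeta function. arXiv:2411.04347, 2024.

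W. Wu, L. Jaburi, J. Drori, and J. Gross. Towards a unified and verified understanding of group-operation networks. *ICLR*, 2025.

## A Features and the Reduction to One Step

Let $\mathcal F_{\rm allo}$ be the space of functions $g\mapsto u^\top x_{\rm allo}(g)$ with $u\in\mathbb R^{|G|}$. Define $\mathcal F_{\rm ego}$ in the same way. A change of variables gives

$$\widehat{x_{\rm allo}(g)}[\rho]=A_\rho\rho(g),\qquad\widehat{x_{\rm ego}(k)}[\rho]=E_\rho\rho(k).$$

Since the Fourier transform is invertible,

$$\mathcal F_{\rm allo}=\Big\{g\mapsto\operatorname{Re}\sum_\rho\operatorname{Tr}\big(Z_\rho A_\rho\rho(g)\big)\ :\ Z_\rho\in\mathbb C^{n_\rho\times n_\rho}\Big\}, \tag{5}$$

and likewise for $\mathcal F_{\rm ego}$ with $E_\rho$. For full codes, both spaces contain every real function on $G$. With a baseline, $\mathcal F_{\rm ego}$ contains the constants, as one sees by summing the coordinates of $x_{\rm ego}(k)$.

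**Lemma A.1.** *For admissible codes, if $a\in\mathcal F_{\rm allo}$ and $r\in G$, then $k\mapsto a(rk^{-1})$ belongs to $\mathcal F_{\rm ego}$.*

*Proof.* Write $a$ as in (5), and put $T_\rho=Z_\rho A_\rho\rho(r)$. By unitarity,

$$a(rk^{-1})=\operatorname{Re}\sum_{\rho\in\mathcal S}\operatorname{Tr}\big(T_\rho\rho(k)^\dagger\big)=\operatorname{Re}\sum_{\rho\in\mathcal S}\operatorname{Tr}\big((T_\rho^\dagger E_\rho^{-1})E_\rho\rho(k)\big).\qquad\square$$

The next reduction is due to Marchetti et al. (2026) and Anonymous (2026).

**Lemma A.2.** *$H^*$ is the least $H$ for which there are $a_i\in\mathcal F_{\rm allo}$, $b_i\in\mathcal F_{\rm ego}$ and $w_i\in\mathbb R^{|G|}$ with*

$$x_{\rm allo}(gk)=\sum_{i=1}^Hw_i\,\sigma\big(a_i(g)+b_i(k)\big)\qquad\text{for all }g,k\in G. \tag{6}$$

*Proof.* Exactness at $t=1$ is (6). Conversely, (6) specifies $\mathbf W_{\rm in}$, $\mathbf W_{\rm drive}$ and $\mathbf W_{\rm out}$. Setting $\mathbf W_{\rm mix}=\mathbf W_{\rm in}\mathbf W_{\rm out}$ makes the recurrent input at time $t$ equal to $\mathbf W_{\rm in}y^{(t-1)}$. Exactness follows by induction on $t$. $\square$

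## B The Linear-Width Circuits

### B.1 Proof of Theorem 3.1

A vector $u$ outside finitely many hyperplanes separates the distinct patterns, and rescaling it makes all gaps at least $3$. The vectors $v_{r,\delta}$ exist by Lemma A.1 and the baseline.

We have $x_{\rm allo}(gk)[s]=x_{\rm allo}(g)[ks]$. Thus a movement acts on all patterns by the same permutation of coordinates, and

$$x_{\rm allo}(gk)=x_{\rm allo}(r)\iff x_{\rm allo}(g)=x_{\rm allo}(rk^{-1}).$$

Given $g$ and $k$, this holds for exactly one $r\in\mathcal R$. The difference $\ell(g)-\ell(rk^{-1})$ is zero for that $r$, and has absolute value at least $3$ for every other $r$. By (3), whenever $|e|\le1$,

$$\sum_{r\in\mathcal R}x_{\rm allo}(r)\,B\big(\ell(g)+e-\ell(rk^{-1})\big)=\big(1-\tfrac12e^2\big)\,x_{\rm allo}(gk). \tag{7}$$

At $e=0$ this is (6) for the stated weights, and the proof of Lemma A.2 gives exactness. $\square$

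### B.2 Proof of Theorem 3.2

The lower bound is (2). Let $c$ have order $m$, and let $t_1,\dots,t_{|G|/m}$ represent the right cosets of $\langle c\rangle$. Define

$$\ell(c^it_p)=i+2mp\quad(0\le i<m),\qquad z_p(g,k)=\ell(g)-\ell(t_pk^{-1}).$$

The codes are full, so $z_p$ plus any constant is an allowed preactivation in (6). There are two cases.

- If $gk=c^jt_p$, then $g=c^j(t_pk^{-1})$. Hence $|z_p|\le m-1$ and $z_p\equiv j\pmod m$.
- If $gk\notin\langle c\rangle t_p$, then $g$ and $t_pk^{-1}$ lie in different cosets. Hence $|z_p|\ge m+1$.

It therefore suffices to find, for each $p$, a function

$$F_p(z)=\sum_{j=-m}^{m+1}w_{p,j}\,\sigma(z-j)$$

that equals $x_{\rm allo}(c^zt_p)$ at the integers with $|z|\le m-1$, and vanishes for $|z|\ge m+1$. Then $x_{\rm allo}(gk)=\sum_pF_p(z_p(g,k))$, using $(2m+2)|G|/m$ neurons.

Every term of $F_p$ vanishes for $z\le-m$. At $z=j+1$, the term with index $j$ equals $w_{p,j}$ and all later terms vanish. We can therefore choose $w_{p,-m},\dots,w_{p,m-2}$ in turn to obtain the required values at $z=-m+1,\dots,m-1$.

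On $z\ge m+1$, the sum of these terms is a polynomial of degree at most two. The three remaining terms vanish for $z\le m-1$. On $z\ge m+1$ they are multiples of $(z-m+1)^2$, $(z-m)^2$ and $(z-m-1)^2$, which form a basis of such polynomials. Choose their coefficients to cancel the sum. This proves $H^*\le(2+2/m)|G|$.

If some element has order at least $3$, we obtain $H^*\le\frac83|G|$. Otherwise $G$ is an elementary abelian $2$-group. Its irreps are characters $\chi$ with values $\pm1$, and

$$\chi(gk)=\tfrac12\sigma\big(\chi(g)+\chi(k)\big)+\tfrac12\sigma\big(-\chi(g)-\chi(k)\big)-\sigma(1).$$

By Fourier inversion, two neurons for each nontrivial character and one shared constant neuron give (6). In this case $H^*\le2|G|-1$. $\square$

### B.3 Proof of Proposition 3.3

Write $c_t=g_0\cdots g_t$ and $e_t=u^\top y^{(t)}-\ell(c_t)$, with $e_0=0$. Suppose $|e_{t-1}|\le2\varepsilon$, and note that $2\varepsilon\le1$. At time $t$, every neuron receives $\ell(c_{t-1})+e_{t-1}$ in addition to its drive. By (7),

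$$y^{(t)}=\big(1-\tfrac12e_{t-1}^2\big)x_{\rm allo}(c_t)+\mathbf W_{\rm out}\nu^{(t)}.$$

This gives the claimed estimate at time $t$. Applying $u^\top$ gives $|e_t|\le2L\varepsilon^2+\varepsilon\le2\varepsilon$, which closes the induction. $\square$

## C Tensor Rank, Orbits and Symmetric Groups

### C.1 From functions on the group to bilinear algorithms

Let $\rho_j$ be the irreps listed in the profile. Factor $A_{\rho_j}=P_jQ_j$, where $Q_j\in\mathbb C^{d_j\times n_j}$ and both factors have rank $d_j$. Put

$$X(g)=(Q_j\rho_j(g))_j,\qquad Y(k)=(\rho_j(k))_j.$$

Then $X(g)$ is a linear function of $x_{\rm allo}(g)$, and $X(gk)=X(g)Y(k)$ blockwise. Since the $\rho_j$ are inequivalent irreps, the values of $X$ and $Y$ span the two input spaces of (4).

**Lemma C.1.** *Let $U\subseteq G$ be a set on which the values of $X$ and of $Y$ still span these spaces. Suppose that*

$$X(g)Y(k)=\sum_{i=1}^Tw_i\,f_i(g)f_i'(k)\qquad(g,k\in U)$$

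*for arbitrary functions $f_i,f'_i:U\to\mathbb C$. Then $R\le T$.*

*Proof.* Choose a basis among the $X(g)$ and a basis among the $Y(k)$. Define linear forms $\alpha_i,\beta_i$ that agree with $f_i,f_i'$ on these bases. The map $\sum_iw_i\alpha_i\beta_i$ agrees with (4) on all pairs of basis vectors, and hence everywhere. $\square$

### C.2 Proof of Corollary 4.1

The upper bound is Theorem 3.2 applied to an $n$-cycle.

Bläser (2000) proves that multiplication in $\bigoplus_j\mathbb C^{n_j\times n_j}$, with every $n_j\ge2$, has rank at least $\frac52\sum_jn_j^2-3\sum_jn_j$. For $n\ge2$, all but two irreps of $S_n$ have dimension at least $2$, and all are self-conjugate. Their number is at most $2^n$, so Cauchy–Schwarz gives $\sum_jn_j\le\sqrt{2^nn!}=o(n!)$. Hence $R\ge(5/2-o(1))\,n!$. The rank of $\mathbb C[S_n]$ is at least $R$.

With activation $z^2$, exactness at the first step gives $X(gk)=\sum_{i=1}^Hw_i(a_i(g)+b_i(k))^2$ for suitable $w_i$. Subtract the mean over $g$, and then the mean over $k$. The left side is unchanged, since it involves only nontrivial irreps. The right side becomes $\sum_i2w_i\tilde a_i(g)\tilde b_i(k)$, where $\tilde a_i,\tilde b_i$ are the centered features. Lemma C.1 gives $H\ge R$. $\square$

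### C.3 Proof of Theorem 4.2

Fix $\rho\in\mathcal S$ and a nonzero orbit $\mathcal O$ of size $o_\rho$. By irreducibility, $\mathcal O$ contains a basis $\xi_1,\dots,\xi_{n_\rho}$. Choose a real-linear functional $\varphi$ whose values on distinct points of $\mathcal O$ differ by at least $3$. By (3),

$$\xi_j\rho(gk)=\sum_{\eta\in\mathcal O}\eta\,B\Big(\varphi\big(\xi_j\rho(g)\big)-\varphi\big(\eta\rho(k^{-1})\big)\Big).$$

Since $A_\rho$ is invertible, (5) shows that $g\mapsto\varphi(\eta\rho(g))$ lies in $\mathcal F_{\rm allo}$ for every row vector $\eta$. Lemma A.1 and the baseline then show that all these preactivations are allowed. The sums for $j=1,\dots,n_\rho$ use $4n_\rho o_\rho$ neurons and determine $\rho(gk)$ linearly. Fourier inversion recovers $x_{\rm allo}(gk)$ linearly from these matrices. This proves the first bound.

Now let $\rho$ be the irrep of $S_n$ with Young diagram $\lambda$. Let $a_i=\lambda_i-i$ and $b_i=\lambda'_i-i$ be the arm and leg lengths of its diagonal hooks. The *virtual degree* of Larsen and Shalev (2008) is

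$$D(\lambda)=\frac{(n-1)!}{\prod_ia_i!\,b_i!}.$$

Teyssier and Thévenin (2024, Theorem 1.5) prove that $D(\lambda)\le n_\rho^{1+C'/\ln n}$ for every $n\ge2$ and every $\lambda$, with an absolute constant $C'$. We show that $o_\rho\le8D(\lambda)$.

Split each diagonal hook into its arm and its leg, and attach the corner to the longer one. That piece has size $c_i=\max(a_i,b_i)+1$. Let $K\le S_n$ be the product of the symmetric groups on all the pieces. Let $\chi$ be the character of $K$ that is trivial on row pieces and is the sign on column pieces.

Add the hooks in order, starting each with the piece that contains its corner. Every step adds a horizontal or vertical strip and leaves a Young diagram. By Pieri's rules, $\rho$ occurs in $\operatorname{Ind}_K^{S_n}\chi$. By Frobenius reciprocity, $K$ preserves some nonzero vector up to sign. Therefore

$$o_\rho\le2[S_n:K]=\frac{2n}{\prod_ic_i}\,D(\lambda).$$

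The $c_i$ are distinct positive integers, so $\sum_ic_i\le2\prod_ic_i$. Also $n\le2\sum_ic_i$. Thus $o_\rho\le8D(\lambda)$, and

$$H^*\le32\sum_{\rho\in\mathcal S}(n_\rho^2)^{1+C'/(2\ln n)}\le32\,d_{\rm allo}^{\,1+C'/(2\ln n)}.\qquad\square$$

## D On the Optimality of the Bounds

### D.1 Proof of Theorem 5.1(a)

Write $X(g)Y(k)=\sum_{i=1}^Rw_i\,\alpha_i(X(g))\,\beta_i(Y(k))$. The real and imaginary parts of $\alpha_i(X(g))$ lie in $\mathcal F_{\rm allo}$. By admissibility, those of $\beta_i(Y(k))$ lie in $\mathcal F_{\rm ego}$. A complex product is a linear combination of three real products, and each real product takes four neurons:

$$4ab=\sum_{\epsilon,\epsilon'\in\{\pm1\}}\epsilon\epsilon'\,\sigma(\epsilon a+\epsilon'b). \tag{8}$$

So $12R$ neurons compute $X(gk)$. The code is real, so $X(gk)$ determines all its nontrivial Fourier coefficients real-linearly. If the trivial irrep lies in $\mathcal S$, admissibility gives a baseline, and one constant neuron supplies that component. $\square$

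### D.2 A lemma on signs

For the lower bound, we must separate each neuron's threshold into a part depending on the state and a part depending on the movement. The following lemma does this when both inputs carry a free phase.

Let $\mathbb T=\{(\zeta,\eta)\in\mathbb C^2:|\zeta|=|\eta|=1\}$. For a nonzero $q=(b,\alpha,\beta)\in\mathbb R\times\mathbb C^2$, define

$$z_q(\zeta,\eta)=b+\operatorname{Re}(\alpha\zeta)+\operatorname{Re}(\beta\eta).$$

This is a nonzero trigonometric polynomial, so its zero set has measure zero and empty interior. Let $\mathbb E$ denote the uniform average, and put $\psi(a)=\mathbb E_\zeta\operatorname{sgn}(1+\operatorname{Re}(a\zeta))-1$, so that $\psi(0)=0$. Set $\theta(q)=0$ if $b=0$. Otherwise set

$$\theta(q)=\operatorname{sgn}(b)\Big(1+\psi(\alpha/b)\,\mathbf 1\{\beta=0\}+\mathbf 1\{\alpha=0\}\,\psi(\beta/b)\Big). \tag{9}$$

Positive rescaling of $q$ leaves $\theta(q)$ unchanged.

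**Lemma D.1.** *Let $q_1,\dots,q_H$ be nonzero and let $c_0,\dots,c_H$ be vectors. Suppose that $\sum_{i=1}^Hc_i\operatorname{sgn}z_{q_i}=c_0$ at every point of $\mathbb T$ where no $z_{q_i}$ vanishes. Then $c_0=\sum_{i=1}^Hc_i\,\theta(q_i)$.*

*Proof.* Write $q_i=(b_i,\alpha_i,\beta_i)$. Averaging gives $c_0=\sum_ic_i\,\mathbb E\operatorname{sgn}z_{q_i}$. If $b_i=0$, the average is zero by the symmetry $(\zeta,\eta)\mapsto(-\zeta,-\eta)$. If $b_i\ne0$ and $\alpha_i\beta_i=0$, it equals $\theta(q_i)$ by definition.

For the remaining indices, $b_i\alpha_i\beta_i\ne0$ and $\theta(q_i)=\operatorname{sgn}b_i$. Group them into classes with the same function $z_{q_i}/b_i$. Fix a class $I$, with common function

$$z=1+\operatorname{Re}(\alpha\zeta)+\operatorname{Re}(\beta\eta),\qquad\alpha\beta\ne0,$$

and put $\Gamma=\sum_{i\in I}c_i\operatorname{sgn}b_i$. The class contributes $\Gamma\operatorname{sgn}z$ to the identity. We must show that $\Gamma\,\mathbb E\operatorname{sgn}z=\Gamma$. This is clear if $z\ge0$ everywhere. Otherwise $z$, which has mean $1$, takes both signs. We show that $\Gamma=0$ in that case.

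On $\mathbb T$, the function $2\zeta\eta z$ agrees with the polynomial

$$P=\beta\zeta\,\eta^2+(\alpha\zeta^2+2\zeta+\overline\alpha)\,\eta+\overline\beta\zeta.$$

As a quadratic in $\eta$, its coefficients have no common factor in $\mathbb C[\zeta]$. Its discriminant is

$$\big(\alpha\zeta^2+2(1+|\beta|)\zeta+\overline\alpha\big)\big(\alpha\zeta^2+2(1-|\beta|)\zeta+\overline\alpha\big).$$

These two factors are coprime, because they differ by $4|\beta|\zeta$ and do not vanish at $0$. If their product were a square, both would be squares. That would give $(1+|\beta|)^2=|\alpha|^2=(1-|\beta|)^2$, contradicting $\beta\ne0$. By Gauss's lemma, $P$ is irreducible.

The polynomial $P$ has degree exactly two in each variable. Each $2\zeta\eta z_{q_i}$ has degree at most two in each variable, so it is divisible by $P$ only if it is a constant multiple of $P$. This happens only for $i\in I$. By Bézout's theorem, there are only finitely many points of $\mathbb T$ where $z$ vanishes together with some $z_{q_i}$, $i\notin I$. Call this set $F$.

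The space $\mathbb T\setminus F$ is connected. It is covered by the closures of $\{z>0\}$ and $\{z<0\}$, and it meets both. The two closures therefore share a point outside $F$. Near that point, $z$ takes both signs while every $z_{q_i}$ with $i\notin I$ keeps a constant nonzero sign. Subtracting the assumed identity at two such nearby points gives $2\Gamma=0$. $\square$

### D.3 Proof of Theorem 5.1(b)

**The codes.** Let $K=\prod_jS_{n_j+1}$, and let $\tau_j$ be the standard irrep of the $j$th factor. These are inequivalent irreps of $K$, of dimensions $n_j$. For $M\ge3$, regard $C_M$ as the group of $M$th roots of unity, and put

$$G=C_M\times K,\qquad\rho_j(\zeta,\kappa)=\zeta\,\tau_j(\kappa).$$

The irreps $\rho_j$ and $\overline{\rho_j}$ are all inequivalent. At both of them, let $A_\rho$ be the projection onto the first $d_j$ coordinates and let $E_\rho=I$. Give both codes a large positive coefficient at the trivial irrep, and set all other coefficients to zero. The codes are real, strictly positive and admissible, and they have the required profile.

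Write $X(\kappa)$ and $Y(\kappa)$ for the maps of Appendix C.1 at $(1,\kappa)$. Their values span the input spaces of (4), because the $\tau_j$ are inequivalent irreps of $K$.

Suppose that a fixed width $H$ suffices for infinitely many $M$. We show that $R\le4H$. It follows that $H^*\ge R/4$ for all large $M$.

**Step 1: pass to a subsequence.** By (5) and (6), for each such $M$ there is an identity

$$\zeta\eta\,X(\kappa)Y(\kappa')=\sum_{i=1}^Hw_i\,\sigma\big(z_{p_i(\kappa,\kappa')}(\zeta,\eta)\big),\qquad p_i(\kappa,\kappa')=\big(b_i,\alpha_i(\kappa),\beta_i(\kappa')\big), \tag{10}$$

valid for all $\zeta,\eta\in C_M$ and $\kappa,\kappa'\in K$. Here $b_i\in\mathbb R$ and $\alpha_i,\beta_i:K\to\mathbb C$, and all parameters depend on $M$. By homogeneity of $\sigma$, we may assume $b_i\in\{0,\pm1\}$.

There are finitely many triples $(i,\kappa,\kappa')$. We can therefore pass to a subsequence of $M$ on which:

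- each $b_i$ is constant;
- each $\alpha_i(\kappa)$ and $\beta_i(\kappa')$ converges in $\mathbb C\cup\{\infty\}$, to limits $\alpha_i^\infty(\kappa)$ and $\beta_i^\infty(\kappa')$;
- each $p_i(\kappa,\kappa')$ either is always zero, or is nonzero with $p_i/\|p_i\|$ converging to a unit vector $q_i(\kappa,\kappa')$.

No convergence of the output weights $w_i$ is needed.

**Step 2: extract a coefficient.** Fix $\kappa,\kappa'$ and omit the indices with $p_i=0$, which contribute nothing. Take a point of $\mathbb T$ where no $z_{q_i}$ vanishes, and let $s_i$ be their signs there. By uniform convergence, there is a product of two arcs around this point on which $z_{p_i}$ has sign $s_i$ for every $i$ and all large $M$.

For large $M$, each arc contains five $M$th roots of unity. By (10), the Laurent polynomial

$$\sum_i\frac{1+s_i}2\,w_i\,z_{p_i}^2-\zeta\eta\,X(\kappa)Y(\kappa')$$

vanishes on a $5\times5$ grid. Its exponents in each variable lie between $-2$ and $2$, so it is identically zero. The coefficient of $\zeta\eta$ gives

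$$X(\kappa)Y(\kappa')=\sum_i(1+s_i)\,c_i,\qquad c_i=\tfrac14w_i\,\alpha_i(\kappa)\beta_i(\kappa'). \tag{11}$$

There are finitely many pairs $(\kappa,\kappa')$ and finitely many sign patterns. Fix one $M$ in the subsequence so large that (11) holds for every pair and every pattern attained by the $z_{q_i}$.

**Step 3: separate the variables.** For each pair, apply Lemma D.1 with $c_0=X(\kappa)Y(\kappa')-\sum_ic_i$. This gives

$$X(\kappa)Y(\kappa')=\frac14\sum_{i=1}^Hw_i\,\alpha_i(\kappa)\beta_i(\kappa')\,\big(1+\theta_i(\kappa,\kappa')\big), \tag{12}$$

where $\theta_i=\theta(q_i)$, and $\theta_i=0$ for omitted indices.

If $b_i=0$, or if either $\alpha_i^\infty(\kappa)$ or $\beta_i^\infty(\kappa')$ is infinite, then the index is omitted or the first coordinate of $q_i$ is zero. In these cases $\theta_i=0$. Otherwise $q_i$ is a positive multiple of $(b_i,\alpha^\infty_i(\kappa),\beta_i^\infty(\kappa'))$, and $\theta_i$ is given by (9) at that triple.

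Each of the three terms in (9) is a function of $\kappa$ times a function of $\kappa'$. So is the indicator that both limits are finite. Hence $1+\theta_i$ is a sum of at most four such products. Lemma C.1, applied to (12), gives $R\le4H$. $\square$

### D.4 Proof of Corollary 5.2

Let $e\ge1$ and suppose $R_n=O(n^{2e})$. By Theorem 5.1(a) and subadditivity of tensor rank, all admissible codes satisfy

$$H^*\le1+12\sum_{\rho\in\mathcal S}R_{n_\rho}=O\Big(\Big(\sum_{\rho\in\mathcal S}n_\rho^2\Big)^e\Big)=O(|G|^e).$$

So statements 2 and 3 hold with exponent $e$.

Conversely, apply Theorem 5.1(b) to the one-entry profile $(n,n)$. Its codes have $\sum_{\rho\in\mathcal S}n_\rho^2=2n^2+1$ and $H^*\ge R_n/4$. Statement 2 with exponent $e$ therefore implies $R_n=O(n^{2e})$.

For statement 3, let $n=2^s$ with $s\ge1$. Let $G$ consist of the matrices $\pm T_1\otimes\cdots\otimes T_s$, where each $T_j$ is one of

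$$\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$

This is a group of order $2n^2$. Its elements span $\mathbb C^{n\times n}$, so its defining representation $\rho$ is irreducible. Take $A_\rho=E_\rho=I$ and all other coefficients zero. These codes are real and admissible, and both change sign under $g\mapsto-g$.

Given (6), identity (8) yields

$$x_{\rm allo}(gk)=\frac14\sum_{\epsilon,\epsilon'\in\{\pm1\}}\epsilon\epsilon'\,x_{\rm allo}\big((\epsilon g)(\epsilon'k)\big)=\sum_{i=1}^Hw_i\,a_i(g)b_i(k).$$

By Lemma C.1, $H^*\ge R_n$. Statement 3 with exponent $e$ therefore implies $R_n=O(n^{2e})$ for powers of two, and by monotonicity for all $n$.

Since $R_n\ge n^2$, no exponent $e<1$ is valid. Taking $e=1$ proves the equivalence, and taking the infimum over $e$ gives $\omega/2$. $\square$
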